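\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Prob}{\mbox{\sc P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ov}[1]{\overline{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\bf\LARGE On causal betweenness and negation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.7cm}

\begin{center}
{\bf Abstract}\\
\vspace{0.3cm}
{\small We ask which ternary relations are induced by Reichenbach's causal betweenness on sets of events closed under negation. Those realizable by nearly independent events are characterized by linear conditions. In general, however, the recognition problem is complete for the existential theory of the reals, and every real algebraic number is needed to realize some relation.}
\end{center}

\vspace{0.3cm}

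\section{Introduction}

Throughout this paper, {\em events\/} are subsets of the sample space $S$ of a finite probability space $(S,p)$. We write $AB$ for $A\cap B$ and $\ov A$ for the {\em negation\/} $S-A$ of $A$. Probability and expectation are denoted by $\Prob$ and $\Exp$, and $A$ is {\em nontrivial\/} if $0<\Prob(A)<1$. The {\em correlation\/} of nontrivial events $A$ and $B$ is
\[
r_{AB}=\frac{\cov(A,B)}{\sqrt{\cov(A,A)\cov(B,B)}},
\quad\mbox{where}\quad \cov(A,B)=\Prob(AB)-\Prob(A)\Prob(B).
\]

We take the definition of Reichenbach (1956, p.~190) in the form used by Chv\'atal and Wu (2012): $B$ is {\em causally between\/} $A$ and $C$ when
\begin{gather}
\Prob(AC)>\Prob(A)\Prob(C),\label{cb1}\\
\Prob(C|B)>\Prob(C|A),\label{cb2}\\
\Prob(A|B)>\Prob(A|C),\label{cb3}\\
\Prob(AC|B)=\Prob(A|B)\Prob(C|B),\label{cb4}\\
\Prob(B\ov A)>0,\quad \Prob(B\ov C)>0.\label{cb5}
\end{gather}
For brevity, we then call the triple $(A,B,C)$ {\em causal.}

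\bigskip

Chv\'atal and Wu determined the finite ternary relations that arise in this way. Such a relation must consist of triples of distinct elements and be closed under reversal, and the directed graph with an edge from $\{A,B\}$ to $\{A,C\}$ for each of its triples $(A,B,C)$ must be acyclic; these conditions suffice. Their ground set does not record that one event is the negation of another. Yet whoever can observe $B$ can observe $\ov B$, and (\ref{cb4}) says nothing about what happens when $B$ fails. Chv\'atal, Mat\'u\v{s}, and Zw\'ol\v{s} (2016) treated Reichenbach's {\em conjunctive forks,\/} where (\ref{cb4}) is required of both $B$ and $\ov B$, and characterized their patterns by the positive solvability of a system of linear equations. Both characterizations can be tested in polynomial time. We ask what becomes of them when causal betweenness is recorded for events and their negations together, so that triples of both kinds occur in one relation.

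\bigskip

A {\em signed set\/} is a finite set $X$ with an involution $A\mapsto\ov A$ that has no fixed points. A {\em realization\/} of a ternary relation $\cal B$ on $X$ is an assignment of events to the elements of $X$ under which the involution becomes negation and $\cal B$ becomes the set of all causal triples. We use the same letter for an element and its event. (Whether the events are required to be distinct is immaterial, since points of probability zero may be added to $S$.)

The realizations in the two earlier papers are small perturbations of independent events. Our Theorem~\ref{thm1} determines exactly how far this method reaches. By Corollary~\ref{cor1}, it settles the question for all relations that are compatible with an ordering of the events in time.

Our main result, Theorem~\ref{thm2}, shows that the general answer is of a different nature: causal betweenness with negation can express arbitrary polynomial equations. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to deciding whether a Boolean combination of polynomial equations and inequalities with integer coefficients has a real solution. It contains $\cal NP$, and solvability of systems of quadratic equations is complete for it (see, for instance, Schaefer and \v{S}tefankovi\v{c} (2017)). Corollary~\ref{cor2} states that recognizing realizable relations is $\exists\mathbb R$-complete; hence they have no characterization testable in polynomial time unless ${\cal P}={\cal NP}$. Corollary~\ref{cor3} implies that some realizable relations have no realization with rational probabilities, and so occur in no finite table of frequencies.

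\bigskip

Universality theorems of this type go back to Mn\"ev (1988). The closest probabilistic precedents are those of Boege (2021), who proved analogues of our Corollaries~\ref{cor2} and~\ref{cor3} for Gaussian conditional independence, and of Moss\'e, Ibeling, and Icard (2021), who proved $\exists\mathbb R$-completeness for comparisons of conditional probabilities of compound events. Implications among unrestricted conditional independence statements are undecidable (Li 2023), and they are co-NEXPTIME-hard for binary variables (Makowski 2024). In all these settings one may condition on several variables at once or speak of conjunctions. Here each statement involves just three events, and no statement on its own prescribes a probability or makes a combination of events impossible. The equations that it imposes directly on correlations are multiplicative, and so become linear on taking logarithms. The difficulty lies in obtaining a single {\em additive\/} equation. We obtain one, in Lemma~\ref{rigid}, from a relation all of whose realizations have a singular correlation matrix.

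\section{Results}

The {\em class\/} of an element $A$ of a signed set is $\{A,\ov A\}$. The {\em support\/} of a triple $(A,B,C)$ is the set of classes of its members, and its {\em negation\/} is $(\ov A,\ov B,\ov C)$. A triple of $\cal B$ is {\em paired\/} if its negation also belongs to $\cal B$, and {\em unpaired\/} otherwise. We call $\cal B$ {\em coherent\/} if
\begin{itemize}
\item it is closed under reversal, and each of its triples has members from three distinct classes;
\item whenever $A$ and $B$ occur together in one of its triples, $A$ and $\ov B$ occur together in none;
\item any two of its triples with the same support have their middle members in the same class.
\end{itemize}

To a coherent $\cal B$ we attach two systems. Their unknowns are numbers $w_A=-w_{\ov A}$ and, for $A$ and $B$ in different classes, {\em positive\/} numbers $x_{AB}$ and $y_{AB}$ that depend only on the unordered pair of classes. The first system is
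\begin{equation}\label{L}
\begin{array}{ll}
x_{AC}-x_{AB}>w_C-w_B & \mbox{for all $(A,B,C)$ in $\cal B$,}\\
x_{AC}=x_{AB}+x_{BC} & \mbox{for all paired $(A,B,C)$,}\\
x_{AC}\ne x_{AB}+x_{BC} & \mbox{for all unpaired $(A,B,C)$,}
\end{array}
\end{equation}
and the second is
\begin{equation}\label{M}
\begin{array}{ll}
y_{AC}\ge y_{AB} & \mbox{for all $(A,B,C)$ in $\cal B$,}\\
y_{AC}=y_{AB}+y_{BC} & \mbox{for all paired $(A,B,C)$.}
\end{array}
\end{equation}
Both can be tested in polynomial time by linear programming. (The non-equations can be tested one at a time, since a convex set covered by finitely many hyperplanes lies in one of them.)

We say that $\cal B$ is {\em realizable near independence\/} if there are numbers $p_A$ in $(0,1)$ such that, for every positive $\varepsilon$, some realization of $\cal B$ has $\Prob(A)=p_A$ for all $A$ and $|r_{AB}|<\varepsilon$ for all $A,B$ in different classes. We say that $\cal B$ is {\em time-orderable\/} if there are real numbers $\tau(A)=\tau(\ov A)$ such that $\tau(B)$ lies strictly between $\tau(A)$ and $\tau(C)$ whenever $(A,B,C)\in{\cal B}$.

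\begin{thm}\label{thm1}
If $\cal B$ is realizable, then it is coherent and (\ref{L}) is solvable. It is realizable near independence if and only if it is coherent and both (\ref{L}) and (\ref{M}) are solvable.
\end{thm}

\begin{cor}\label{cor1}
Let $\cal B$ be a coherent relation that has no paired triples, or has no unpaired triples, or is time-orderable. Then $\cal B$ is realizable if and only if (\ref{L}) is solvable. In the time-orderable case, this holds if and only if no equation $x_{AC}=x_{AB}+x_{BC}$ of an unpaired triple is a linear combination of the equations of the paired triples.
\end{cor}

The first case extends the theorem of Chv\'atal and Wu, and the second is essentially that of Chv\'atal, Mat\'u\v{s}, and Zw\'ol\v{s}. To see the role of the unknowns $w_A$, consider the triples
\[
(D,A,B),\quad (\ov D,\ov B,\ov C),\quad (D,C,A)
\]
and their reversals. Without the bars, they would produce one of the cycles excluded by Chv\'atal and Wu. With the bars, (\ref{L}) is solved by $(w_A,w_B,w_C,w_D)=(1,0,2,0)$, $x_{DA}=x_{DB}=x_{DC}=2$, and $x_{AB}=x_{BC}=x_{AC}=1$, so the relation is realizable.

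\bigskip

By an {\em elementary system\/} we mean a finite set of equations of the forms
\[
\xi_i\xi_j=\xi_k,\qquad \xi_i+\xi_j+\xi_k=\xi_l
\]
in unknowns $\xi_1,\ldots,\xi_n$, each of which occurs in some equation. The subscripts in an equation need not be distinct.

\begin{thm}\label{thm2}
Given an elementary system $\Phi$, one can construct in polynomial time a ternary relation ${\cal B}_\Phi$ on a signed set with distinguished elements $U_0,V_0,\ldots,U_n,V_n$ such that the vectors
\[
\left(\frac{r_{U_1V_1}}{r_{U_0V_0}},\;\ldots,\;\frac{r_{U_nV_n}}{r_{U_0V_0}}\right)
\]
arising from realizations of ${\cal B}_\Phi$ are precisely the positive solutions of $\Phi$. The number of unpaired triples of ${\cal B}_\Phi$ does not depend on $\Phi$.
\end{thm}

\begin{cor}\label{cor2}
Deciding whether a ternary relation on a signed set is realizable is $\exists\mathbb R$-complete. It remains so when the number of unpaired triples is bounded by a suitable absolute constant.
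\end{cor}

\begin{cor}\label{cor3}
For every real algebraic number $\alpha$ there is a realizable relation such that, in each of its realizations, the field generated by the probabilities $\Prob(AB)$ contains $\alpha$.
\end{cor}

\section{Proofs}

For a nontrivial event $A$, put $u_A=(\Prob(\ov A)/\Prob(A))^{1/2}$ and let $Z_A$ be the function equal to $u_A$ on $A$ and to $-1/u_A$ on $\ov A$. It has mean $0$ and variance $1$, and
\[
Z_{\ov A}=-Z_A,\qquad u_{\ov A}=1/u_A,\qquad r_{AB}=\Exp(Z_AZ_B).
\]
Put $t_{ABC}=\Exp(Z_AZ_BZ_C)$. Since $1+u_BZ_B$ is the indicator of $B$ divided by $\Prob(B)$, we have
\[
\Exp(Z_A|B)=u_Br_{AB},\qquad \Exp(Z_AZ_C|B)=r_{AC}+u_Bt_{ABC}.
\]
The members of a causal triple are nontrivial by (\ref{cb1}) and (\ref{cb3}). For nontrivial events, conditions (\ref{cb1})--(\ref{cb3}), condition (\ref{cb4}), and condition (\ref{cb5}) read, respectively,
\begin{gather}
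r_{AC}>0,\qquad u_Br_{BC}>u_Ar_{AC},\qquad u_Br_{AB}>u_Cr_{AC},\label{ineq}\\
t_{ABC}=u_Br_{AB}r_{BC}-r_{AC}/u_B,\label{third}\\
u_Br_{AB}<u_A,\qquad u_Br_{BC}<u_C.\label{proper}
\end{gather}
The product formula in our first lemma is the one known for conjunctive forks (Chv\'atal, Mat\'u\v{s}, and Zw\'ol\v{s} 2016, equation (17), after Reichenbach).

\begin{lem}\label{basic}
If $(A,B,C)$ is causal, then
\begin{itemize}
\item[(a)] $r_{AB}$, $r_{BC}$, $r_{AC}$ lie in $(0,1)$;
\item[(b)] $(\ov A,\ov B,\ov C)$ is causal if and only if $r_{AC}=r_{AB}r_{BC}$;
\item[(c)] up to reversal and negation, no other triple with the same support is causal;
\item[(d)] if $u_Au_Cr_{AC}>1$, then $r_{AB}r_{BC}<2r_{AC}$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}
If $\Prob(B|A)=1$, then (\ref{cb4}) gives $\Prob(C|A)=\Prob(C|AB)=\Prob(C|B)$, contradicting (\ref{cb2}). Thus $\Prob(B|A)<1$ and, by symmetry, $\Prob(B|C)<1$; that is,
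\begin{equation}\label{proper2}
u_Ar_{AB}<u_B,\qquad u_Cr_{BC}<u_B.
\end{equation}

(a) The three correlations are positive by (\ref{ineq}). Comparing (\ref{proper}) with (\ref{proper2}) gives $r_{AB},r_{BC}<1$. By (\ref{ineq}) and (\ref{proper}), $r_{AC}$ is less than both $u_C/u_A$ and $u_A/u_C$.

(b) For the negated triple, (\ref{third}) reads $-t_{ABC}=r_{AB}r_{BC}/u_B-u_Br_{AC}$. Adding (\ref{third}) turns this into
\[
(u_B+1/u_B)(r_{AB}r_{BC}-r_{AC})=0.
\]
When this holds, (\ref{ineq}) and (\ref{proper}) for the negated triple follow from (\ref{proper}) and (\ref{proper2}), respectively.

(c) By (a), a causal triple with the same support consists of $A,B,C$ or of $\ov A,\ov B,\ov C$. By symmetry, it suffices to exclude $(A,C,B)$ and $(\ov A,\ov C,\ov B)$. The first requires $u_Cr_{AC}>u_Br_{AB}$, contrary to (\ref{ineq}). The second requires $-t_{ABC}=r_{AC}r_{BC}/u_C-u_Cr_{AB}$, and adding (\ref{third}) yields
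\[
(u_Br_{BC}-u_C)\left(r_{AB}+\frac{r_{AC}}{u_Bu_C}\right)=0.
\]
Here the first factor is negative by (\ref{proper}) and the second is positive.

(d) Conditioning on $B$ and $\ov B$ and using (\ref{cb4}), we find
\begin{equation}\label{total}
\cov(A,C)=\kappa+\Prob(\ov B)\bigl[\Prob(AC|\ov B)-\Prob(A|\ov B)\Prob(C|\ov B)\bigr],
\end{equation}
where
\[
\kappa=\Prob(B)\Prob(\ov B)\bigl[\Prob(A|B)-\Prob(A|\ov B)\bigr]\bigl[\Prob(C|B)-\Prob(C|\ov B)\bigr].
\]
Note that
\begin{equation}\label{ratios}
\frac{r_{AB}r_{BC}}{r_{AC}}=\frac{\kappa}{\cov(A,C)},\qquad
u_Au_Cr_{AC}=\frac{\cov(A,C)}{\Prob(A)\Prob(C)}.
\end{equation}
By (a), $\Prob(A|\ov B)<\Prob(A)$ and $\Prob(C|\ov B)<\Prob(C)$. So (\ref{total}) gives $\kappa<\cov(A,C)+\Prob(A)\Prob(C)$, and the hypothesis of (d) makes this less than $2\cov(A,C)$.\hfill$\Box$

\bigskip

The next lemma adapts the perturbation method of the two earlier papers (Chv\'atal, Mat\'u\v{s}, and Zw\'ol\v{s} trace their version to Mat\'u\v{s} (1994)) to the task of adding events to a given space.

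Fix a space $(S,p)$ with $p>0$ and a set of nontrivial {\em old\/} events in it, closed under negation. Fix also a signed set of {\em new\/} symbols, with $m$ classes, and positive numbers $u_D=1/u_{\ov D}$ for the new symbols $D$. A {\em plan\/} consists of
\begin{itemize}
\item a function $f_D=-f_{\ov D}$ on $S$ with mean zero for each new $D$; we put $r_{AD}=r_{DA}=\Exp(Z_Af_D)$ for old $A$;
\item a number $r_{DD'}=r_{D'D}=-r_{\ov DD'}$ for any new $D,D'$ in different classes;
\item a list of triples satisfying (\ref{ineq}), each with members from three distinct classes, at least two of them new. No two listed triples may have the same support, and no two that contain old events may have the same two new classes.
\end{itemize}

\begin{lem}\label{extend}
There is a positive $\eta$ with the following property. For every plan in which all $|f_D|$ and $|r_{DD'}|$ are at most $\eta$, there is a strictly positive probability on $S\times\{0,1\}^m$, with marginal $p$ on $S$, such that, when the new symbols are read as the $m$ coordinate events and their negations,
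\begin{itemize}
\item[(a)] the $u_D$ and $r_{DD'}$ have their prescribed values, and $\Exp(gZ_D)=\Exp(gf_D)$ for every new $D$ and every function $g$ on $S$;
\item[(b)] up to reversal, the causal triples with at least two new members are the listed triples and the negations of those listed $(A,B,C)$ that have $r_{AC}=r_{AB}r_{BC}$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}
Choose $D_1,\ldots,D_m$, one from each new class. Start with the product measure under which these are independent coordinate events with the prescribed $u_{D_i}$. The products $Z_J=\prod_{i\in J}Z_{D_i}$ are then orthonormal. Multiply this measure by
\[
1+\sum_{1\le |J|\le 3}f_JZ_J,
\]
where $f_{\{i\}}=f_{D_i}$, each $f_{\{i,j\}}$ is a function on $S$ with mean $r_{D_iD_j}$, and each $f_{\{i,j,k\}}$ is a constant. If all $f_J$ are small enough, the result is a strictly positive probability with marginal $p$, under which
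\[
\Exp(gZ_J)=\Exp(gf_J)\qquad(1\le|J|\le3)
\]
for all functions $g$ on $S$. In particular $\Exp(Z_{D_i})=0$, so the probabilities of the $D_i$ have not changed, and (a) holds. Moreover,
\[
t_{AD_iD_j}=\Exp(Z_Af_{\{i,j\}}),\qquad t_{D_iD_jD_k}=f_{\{i,j,k\}}.
\]

On the support of a listed triple, we give this third moment the value required by (\ref{third}), which is $O(\eta)$. On every other support with at least two new classes, we make it avoid the finitely many values for which some triple with that support satisfies (\ref{third}). For the constants $f_{\{i,j,k\}}$ this is immediate. The function $f=f_{\{i,j\}}$ is subject to $\Exp(f)=r_{D_iD_j}$ and to at most one further equation $\Exp(Z_Af)=c$. These are satisfied by $r_{D_iD_j}+cZ_A$, or by the constant $r_{D_iD_j}$ if there is no further equation. For an old $B$ outside the class of $A$, the function $Z_B$ is not in the span of $1$ and $Z_A$, so $\Exp(Z_Bf)$ is not constant on the affine space of solutions $f$. An arbitrarily small change of $f$ within this space therefore avoids all forbidden values.

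Now all $f_J$ are $O(\eta)$, and the listed triples satisfy (\ref{proper}) when $\eta$ is small. Hence they are causal, and (b) follows from Lemma~\ref{basic}.\hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem~\ref{thm1}.}

The ``if'' part: Let $(x,w)$ solve (\ref{L}) and let $y$ solve (\ref{M}). Then $(x+Ny,w)$ solves (\ref{L}) for all large $N$. Take a one-point space with no old events, and put $u_A=\exp(w_A)$. When $A$ and $B$ occur together in a triple of $\cal B$, put
\[
r_{AB}=\exp(-x_{AB}-Ny_{AB}).
\]
Coherence allows us to extend this by $r_{\ov AB}=-r_{AB}$; the remaining correlations are set to zero. List one triple of $\cal B$ from each support. By (\ref{L}), the listed triples satisfy (\ref{ineq}), and $r_{AC}=r_{AB}r_{BC}$ holds precisely for the paired ones. For all large $N$, Lemma~\ref{extend} provides events whose causal triples are, by coherence, exactly those of $\cal B$. Their probabilities do not depend on $N$, and their correlations tend to zero.

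\medskip

The first assertion and the ``only if'' part: A realizable relation is coherent by Lemma~\ref{basic}(a),(c). Given a realization, put $w_A=\log u_A$ for nontrivial $A$, and $x_{AB}=-\log r_{AB}$ whenever $A$ and $B$ occur together in a triple. The remaining unknowns occur in no constraint. By (\ref{ineq}) and Lemma~\ref{basic}(a),(b), this solves (\ref{L}).

If $\cal B$ is realizable near independence, then for one fixed $w$ the polyhedron defined by $x\ge0$, the equations of (\ref{L}), and the inequalities $x_{AC}-x_{AB}\ge w_C-w_B$ contains points with all coordinates arbitrarily large. This polyhedron is the sum of a bounded set and its recession cone. Hence the cone contains a strictly positive vector, which solves (\ref{M}).\hfill$\Box$

\bigskip

\noindent{\bf Proof of Corollary~\ref{cor1}.}
Suppose that $(x,w)$ solves (\ref{L}). If no triple is paired, then (\ref{M}) is solved by $y=1$; if all are paired, it is solved by $y=x$. If $\cal B$ is time-orderable, perturb $\tau$ so that different classes have different times and take $y_{AB}=|\tau(A)-\tau(B)|$. In each case Theorem~\ref{thm1} applies.

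The condition in the last assertion is clearly necessary. If it holds, then some real vector $x'$ satisfies the equations of all paired triples and of no unpaired ones. The vector $y$ obtained from $\tau$ satisfies the equations of all triples, and so $x=x'+Ny$, $w=0$ solves (\ref{L}) for large $N$.\hfill$\Box$

\bigskip

Two more lemmas are needed for Theorem~\ref{thm2}. From now on, all new symbols have $u_D=1$, and our plans depend on a small positive parameter $\varepsilon$. The symbols and the list are independent of $\varepsilon$, all $f_D$ and $r_{DD'}$ are $O(\varepsilon)$, and each $r_{DD'}$ that is not specified is zero. Thus Lemma~\ref{extend} applies once $\varepsilon$ is small enough.

The {\em square\/} $ABCD$ consists of the four triples
\[
(A,B,C),\quad(B,C,D),\quad(C,D,A),\quad(D,A,B).
\]
Consider an equation
\begin{equation}\label{prod}
\prod_{i=1}^{k}r_{A_iB_i}=\prod_{i=k+1}^{\ell}r_{A_iB_i},
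\end{equation}
in which factors may be repeated. Multiplying both sides by one of the factors if necessary, we assume that each side has at least two. The {\em circuit\/} of (\ref{prod}) uses $3\ell$ fresh classes, represented by $M_i,N_i,Q_i$ ($1\le i\le\ell$). With $Q_0$ standing for $Q_\ell$, it consists of
\[
\begin{array}{ll}
\mbox{the squares $A_iB_iM_iN_i$ and $M_iN_iQ_{i-1}Q_i$} & (1\le i\le \ell),\\
\mbox{the triples $(Q_0,Q_{i-1},Q_i)$} & (2\le i\le k),\\
\mbox{the triples $(Q_0,Q_{i+1},Q_i)$} & (k\le i\le \ell-2).
\end{array}
\]

\begin{lem}\label{circuit}
(a) If the triples of the circuit and their negations are all causal, then the factors of (\ref{prod}) are positive and (\ref{prod}) holds.

(b) Suppose that, in a plan, every $B_i$ is new, the factors of (\ref{prod}) are positive, and (\ref{prod}) holds. Then, for small $\varepsilon$, the circuit can be added to the plan so that $r_{AC}=r_{AB}r_{BC}$ for each of its triples $(A,B,C)$. The only constraints that this places on the functions $f_D$ of the fresh symbols are
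\begin{equation}\label{attach}
r_{A_iM_i}=\varepsilon r_{A_iB_i},\quad r_{A_iN_i}=\varepsilon
\qquad\mbox{whenever $A_i$ is old.}
\end{equation}
\end{lem}

\noindent{\bf Proof.}
(a) By Lemma~\ref{basic}, the correlations in a square $ABCD$ are positive and satisfy
\[
r_{AB}r_{BC}=r_{AC}=r_{CD}r_{AD},\qquad r_{BC}r_{CD}=r_{BD}=r_{AD}r_{AB},
\]
whence $r_{AB}=r_{CD}$. Therefore $r_{Q_{i-1}Q_i}=r_{A_iB_i}$ for all $i$. The remaining triples show that both sides of (\ref{prod}) equal $r_{Q_0Q_k}$.

(b) In each square $ABCD$, taking the squares $A_iB_iM_iN_i$ first, put
\[
r_{CD}=r_{AB},\qquad r_{BC}=r_{AD}=\varepsilon,\qquad r_{AC}=r_{BD}=\varepsilon r_{AB}.
\]
For $2\le i\le\ell-2$, let $r_{Q_0Q_i}$ be $\prod_{j\le i}r_{A_jB_j}$ if $i\le k$ and $\prod_{j>i}r_{A_jB_j}$ if $i\ge k$. The only pair assigned twice is $Q_0Q_k$, and its two values agree by (\ref{prod}). Every triple of the circuit now has $r_{AC}=r_{AB}r_{BC}$ with both factors positive and $O(\varepsilon)$, so it satisfies (\ref{ineq}) for small $\varepsilon$. These triples have distinct supports, and each contains a fresh symbol. An old event occurs only as $A_i$ in a square $A_iB_iM_iN_i$, where it accompanies the new pairs $B_iM_i$, $M_iN_i$, $N_iB_i$ once each. So the enlarged list is admissible.\hfill$\Box$

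\bigskip

Equations of the form (\ref{prod}) are preserved when the absolute values of all correlations are raised to a common power, and so they cannot by themselves determine any correlation. We shall combine two obstacles to such a change. Large exponents will be ruled out by Lemma~\ref{basic}(d); this is where unpaired triples enter. The remaining exponents other than $1$ will be ruled out because fractional entrywise powers need not preserve positive semidefiniteness, a phenomenon studied by FitzGerald and Horn (1977).

\begin{lem}\label{rigid}
There are a space $(S_0,p_0)$ with $p_0>0$, a set $X_0$ of nontrivial events in it closed under negation, and events $Y_1,Y_2,Y_3,Y_4$ from different classes of $X_0$ with the following properties.
\begin{itemize}
\item[(a)] Let ${\cal B}_0$ be the set of causal triples in $X_0$. In every realization of ${\cal B}_0$, the events $Y_a$ are nontrivial and, with probability $1$,
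\[
Z_{Y_1}+Z_{Y_2}+Z_{Y_3}+Z_{Y_4}=0.
\]
\item[(b)] Whenever $c_1+c_2+c_3+c_4=0$, there is a function $f$ on $S_0$, depending linearly on the $c_a$, such that $\Exp(f)=0$, $\Exp(Z_{Y_a}f)=c_a$ for all $a$, and $\Exp(Z_Gf)=0$ for all $G$ in the other classes of $X_0$.
\item[(c)] On $S_0$, no product $Z_{Y_a}Z_{Y_b}$ with $a\ne b$ lies in the span of $1$ and the $Z_G$ with $G\in X_0$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.}
We begin with three independent families of events.

\medskip

The first family consists of $Y_1,\ldots,Y_4$, where $Y_a$ is the event that a uniformly random two-point subset of $\{1,2,3,4\}$ contains $a$. These events have probability $1/2$ and pairwise correlations $-1/3$.

\medskip

The second family consists of $32$ events $H_v$ with $v\in\{0,1\}^5$. Let $z$ be a random vector in $\{0,1\}^5$ that equals each of the $15$ vectors of weight one or two with probability $1/18$, and equals $(1,1,1,1,1)$ with probability $3/18$. Let $\sigma$ be an independent uniform sign, and let $H_v$ be the event $\sigma(-1)^{v\cdot z}=1$. It has probability $1/2$. If $v$ and $v'$ differ in $d$ coordinates, then
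\[
18\,r_{H_vH_{v'}}=(5-2d)+\frac{(5-2d)^2-5}{2}+3(-1)^d.
\]
For $d=1,2,3,4,5$, the right-hand side is $2,2,-6,2,2$. So the correlation is $-1/3$ when $d=3$ and $1/9$ at every other positive distance.

\medskip

The third family consists of $F_1,F_2,F_3$, with $\Prob(F_2)=1/400$. Given $F_2$, the events $F_1$ and $F_3$ are independent and have probability $0.31$ each. Given $\ov F_2$, they have probability $0.01$ each and their intersection has probability $(3\sqrt3-5)/40000$. All eight combinations have positive probability. We have $\Prob(F_1)=\Prob(F_3)=0.01075$ and, in the notation of (\ref{total}),
\[
\kappa=\frac{399}{400}\cdot\frac94\cdot10^{-4},\qquad
\cov(F_1,F_3)=\frac{399}{400}\cdot\frac{3\sqrt3}{4}\cdot10^{-4}>0.01075^2.
\]
Also $\Prob(F_3|F_1)=\Prob(F_1|F_3)<0.03$, so $(F_1,F_2,F_3)$ is causal. Writing $u=u_{F_1}=u_{F_3}$ and $\theta=r_{F_1F_3}$, we obtain from (\ref{ratios})
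\[
r_{F_1F_2}r_{F_2F_3}=\sqrt3\,\theta,\qquad u>u\sqrt\theta>1.
\]

\medskip

Take these $39$ events and their negations as the old events, in the product of the three spaces. Introduce a new symbol $G^*$ for each of the $39$ events $G$, and three more new symbols $D_1,D_2,D_3$, all with their negations. Put $f_{G^*}=\varepsilon Z_G$ and
\begin{gather*}
f_{D_1}=\varepsilon\sqrt\theta\,Z_{F_1},\qquad
f_{D_2}=\varepsilon\,\frac{Z_{F_1}-Z_{F_3}}{1-\theta},\qquad
f_{D_3}=\varepsilon\sqrt\theta\,Z_{F_3},\\
r_{D_1D_2}=r_{D_3\ov D_2}=\varepsilon.
\end{gather*}
List the triples
\begin{equation}\label{two}
(D_1,F_1,D_2),\qquad(D_3,F_3,\ov D_2).
\end{equation}
They satisfy (\ref{ineq}), because $r_{F_1D_2}=r_{F_3\ov D_2}=\varepsilon$ and $r_{F_1D_1}=r_{F_3D_3}=\varepsilon\sqrt\theta$. With $\rho$ standing for $r_{\ov Y_1Y_2}$, the following equations hold in this plan:
\begin{align}
r_{\ov Y_aY_b}&=\rho &&(a<b),\label{e1}\\
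r_{\ov H_vH_{v'}}&=\rho &&(\mbox{$v,v'$ at distance $3$}),\label{e2}\\
r_{H_vH_{v'}}&=\rho^2 &&(\mbox{all other $v\ne v'$}),\label{e3}\\
\rho\,(r_{F_1F_2}r_{F_2F_3})^2&=(r_{F_1F_3})^2,\label{e4}\\
r_{F_1D_1}r_{F_3D_3}&=r_{F_1F_3}\,r_{D_1D_2}\,r_{D_3\ov D_2}.\label{e5}
\end{align}
In them, replace each correlation $r_{KG}$ of two old events (including $\rho$) by the equal quantity $r_{KG^*}/r_{GG^*}$, and clear denominators. The resulting equations meet the hypotheses of Lemma~\ref{circuit}(b). Add their circuits to the plan, satisfying (\ref{attach}) by multiples of $Z_{A_i}$ and taking $f_D=0$ for the other fresh symbols. Fix a small $\varepsilon$ and apply Lemma~\ref{extend}. This defines $(S_0,p_0)$; let $X_0$ consist of all the old and new events.

For each correlation $r_{KG}$ that was replaced, we claim that $(K,G,G^*)$ is a paired triple of ${\cal B}_0$. Indeed, $r_{GG^*}=\varepsilon$ and $r_{KG^*}=\varepsilon r_{KG}>0$. Since $Z_G^2=1+(u_G-1/u_G)Z_G$, Lemma~\ref{extend}(a) gives
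\[
t_{KGG^*}=\varepsilon\,\Exp(Z_KZ_G^2)=\varepsilon(u_G-1/u_G)r_{KG},
\]
which is (\ref{third}). Neither of $K,G$ contains the other, so $u_Kr_{KG}<u_G$ and $u_Gr_{KG}<u_K$. For small $\varepsilon$ these imply (\ref{ineq}) and (\ref{proper}). Thus the triple is causal, and it is paired by Lemma~\ref{basic}(b).

\medskip

To prove (a), consider an arbitrary realization of ${\cal B}_0$. Every event named in (\ref{e1})--(\ref{e5}) belongs to a causal triple and so is nontrivial. The paired triples $(K,G,G^*)$ give $r_{KG}=r_{KG^*}/r_{GG^*}$, and so Lemma~\ref{circuit}(a) shows that (\ref{e1})--(\ref{e5}) hold in this realization, with all their factors positive. By (\ref{ineq}), the triples (\ref{two}) give
\[
u_{F_1}r_{F_1D_1}>u_{D_2}r_{D_1D_2},\qquad
u_{F_3}r_{F_3D_3}>r_{D_3\ov D_2}/u_{D_2}.
\]
Multiplying these and using (\ref{e5}), we get $u_{F_1}u_{F_3}r_{F_1F_3}>1$. Lemma~\ref{basic}(d) applied to $(F_1,F_2,F_3)$, together with (\ref{e4}), now shows that
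\[
\rho>1/4.
\]
Each $v$ is at distance $3$ from $10$ of the other $31$ vectors, so (\ref{e2}) and (\ref{e3}) give
\[
0\le\Exp\Bigl[\bigl({\textstyle\sum_v}Z_{H_v}\bigr)^2\Bigr]=32(1-10\rho+21\rho^2)=32(1-3\rho)(1-7\rho).
\]
As $\rho>1/7$, it follows that $\rho\ge1/3$. Finally, (\ref{e1}) gives
\[
\Exp\Bigl[\bigl({\textstyle\sum_a}Z_{Y_a}\bigr)^2\Bigr]=4(1-3\rho)\le0,
\]
which proves (a).

\medskip

To prove (b) and (c), note that $S_0$ is a Cartesian product on which $p_0$ is positive and that each $Z_G$ depends on one factor only. The $Z_{Y_a}$ and their negatives are the only ones that depend on the random two-point subset, and they change sign when this subset is complemented. Choose one event from each class, including $Y_1,\ldots,Y_4$. In any linear relation among $1$ and the corresponding $Z_G$, the part $\sum_a\lambda_aZ_{Y_a}$ must be constant, hence zero, and this forces $\lambda_1=\lambda_2=\lambda_3=\lambda_4$. So the conditions in (b) define a linear functional on the span of $1$ and the $Z_G$, and we let $f$ be the member of the span that represents it. Similarly, if $Z_{Y_a}Z_{Y_b}$ lay in the span, it would differ by a constant from a function that changes sign under complementation. Being itself invariant, it would be constant; but it takes both values $1$ and $-1$.\hfill$\Box$

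\bigskip

\noindent{\bf Proof of Theorem~\ref{thm2}.}
Fix $X_0$ and ${\cal B}_0$ as in Lemma~\ref{rigid}; the events of $X_0$ will now be the old ones. Introduce new symbols $U_i,V_i$ ($0\le i\le n$), and write $\rho_i$ for $r_{U_iV_i}$. For each equation $\xi_i\xi_j=\xi_k$ of $\Phi$, form the circuit of
\begin{equation}\label{mult}
\rho_i\rho_j=\rho_k\rho_0.
\end{equation}
For each equation $\xi_i+\xi_j+\xi_k=\xi_l$ of $\Phi$, introduce a new symbol $W$ of its own and form the circuits of the four equations
\begin{equation}\label{add}
r_{Y_1W}=\rho_i,\qquad r_{Y_2W}=\rho_j,\qquad r_{Y_3W}=\rho_k,\qquad r_{\ov Y_4W}=\rho_l,
\end{equation}
each multiplied on both sides by $\rho_0$. Let ${\cal B}_\Phi$ consist of ${\cal B}_0$, the triples of all these circuits, their negations, and the reversals of all these triples. It can be constructed in polynomial time, and its unpaired triples are those of ${\cal B}_0$.

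\medskip

Consider a realization of ${\cal B}_\Phi$. By Lemma~\ref{circuit}(a), all $\rho_i$ are positive and (\ref{mult}), (\ref{add}) hold. The restriction to $X_0$ realizes ${\cal B}_0$, so Lemma~\ref{rigid}(a) gives $\sum_ar_{Y_aW}=0$ for each $W$. By (\ref{add}), this says $\rho_i+\rho_j+\rho_k=\rho_l$. Thus $\xi_i=\rho_i/\rho_0$ is a positive solution of $\Phi$.

\medskip

Conversely, let $\xi$ be a positive solution of $\Phi$. We make a plan over $(S_0,p_0)$. Put $\rho_0=\varepsilon$ and $\rho_i=\varepsilon\xi_i$, define the $r_{Y_aW}$ by (\ref{add}), and add the circuits by Lemma~\ref{circuit}(b). We must supply the functions $f_D$. For each new $D$, choose numbers $c_a=r_{Y_aD}$ with sum zero, as follows. If $D$ is one of the symbols $W$, they are already prescribed, and their sum is zero because $\xi$ solves $\Phi$. If $D$ is subject to (\ref{attach}), then one of them is prescribed, and we let each of the other three be $-1/3$ times that one. For the remaining classes, all four are zero. Let $f_D$ be the function given by Lemma~\ref{rigid}(b).

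Adding to $f_D$ a function orthogonal to $1$ and to all $Z_G$ changes no correlation. By Lemma~\ref{rigid}(c), an arbitrarily small addition of this kind makes each of the six numbers
\[
t_{Y_aY_bD}=\Exp(Z_{Y_a}Z_{Y_b}f_D)\qquad(a<b)
\]
avoid the finitely many values for which a triple with that support satisfies (\ref{third}). Make such additions, of size at most $\varepsilon$, and apply Lemma~\ref{extend}.

In the resulting space, the causal triples with no new member are those of ${\cal B}_0$. In a causal triple with exactly one new member, this member would be correlated with both old ones. These would then come from the classes of two events $Y_a,Y_b$, and we have just excluded such triples. By Lemma~\ref{extend}(b), the causal triples with at least two new members are those of ${\cal B}_\Phi-{\cal B}_0$. So we have a realization of ${\cal B}_\Phi$ with $\rho_i/\rho_0=\xi_i$ for all $i$.\hfill$\Box$

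\bigskip

\noindent{\bf Proof of Corollary~\ref{cor2}.}
The causal triples among $m$ events and their negations are determined by the probabilities of the intersections of at most three of the $m$ events. By Carath\'eodory's theorem, these probabilities can be reproduced on at most $1+m+\binom m2+\binom m3$ sample points. Take a real unknown for the probability of each point, and an unknown restricted to $\{0,1\}$ for each incidence of a point with an event. Realizability then becomes an existential sentence of polynomial length, and so the problem belongs to $\exists\mathbb R$.

For hardness, start from a system of quadratic equations with integer coefficients. Replace each unknown by a difference of two positive unknowns, move terms so that all coefficients are nonnegative, and add $1$ to both sides. Each side can now be computed from the unknowns and $1$ by polynomially many additions and multiplications; introduce a positive unknown for each intermediate result. Represent $1$ by an unknown $e$ with $ee=e$, an equality $a=b$ by $ae=b$, and a sum $a+b=c$ by
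\[
a+a+e=s,\qquad b+b+s=s',\qquad c+c+e=s'
\]
with fresh unknowns $s,s'$. The resulting elementary system has a positive solution if and only if the original system has a real one. Apply Theorem~\ref{thm2}.\hfill$\Box$

\bigskip

\noindent{\bf Proof of Corollary~\ref{cor3}.}
We may assume that $\alpha>0$. Choose an integer polynomial $q$ and positive integers $a,b,c$ such that $\alpha$ is the only root of $q$ in $(a/c,\,b/c)$. The system
\[
q(\xi_1^2)=0,\qquad a+s=c\,\xi_1^2,\qquad c\,\xi_1^2+s'=b
\]
has a positive solution, and every positive solution has $\xi_1^2=\alpha$. Convert it into an elementary system $\Phi$ as in the preceding proof, keeping $\xi_1,s,s'$ as positive unknowns. By Theorem~\ref{thm2}, the relation ${\cal B}_\Phi$ is realizable, and in each of its realizations
\[
\alpha=(r_{U_1V_1})^2/(r_{U_0V_0})^2.
\]
The square of a correlation $r_{AB}$ is a rational function, with rational coefficients, of $\Prob(AA)$, $\Prob(BB)$, and $\Prob(AB)$.\hfill$\Box$

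\bigskip\bigskip

\noindent{\bf\Large References}

\bigskip

\noindent
Boege, T. (2021). Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589.

\medskip\noindent
Chv\'atal, V., Mat\'u\v{s}, F. \& Zw\'ol\v{s}, Y. (2016). Patterns of conjunctive forks. arXiv:1608.03949.

\medskip\noindent
Chv\'atal, V. \& Wu, B. (2012). On Reichenbach's causal betweenness. {\em Erkenntnis, 76,\/} 41 -- 48. arXiv:0902.1763.

\medskip\noindent
FitzGerald, C.H. \& Horn, R.A. (1977). On fractional Hadamard powers of positive definite matrices. {\em Journal of Mathematical Analysis and Applications, 61,\/} 633 -- 642.

\medskip\noindent
Li, C.T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. {\em IEEE Transactions on Information Theory, 69,\/} 3493 -- 3510. arXiv:2205.11461.

\medskip\noindent
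Makowski, M. (2024). On the complexity of the conditional independence implication problem with bounded cardinalities. (In {\em Proceedings of MFCS 2024,\/} LIPIcs 306, Article 73.) arXiv:2408.02550.

\medskip\noindent
Mat\'u\v{s}, F. (1994). Stochastic independence, algebraic independence and abstract connectedness. {\em Theoretical Computer Science, 134,\/} 455 -- 471.

\medskip\noindent
Mn\"ev, N.E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. (In {\em Topology and Geometry: Rohlin Seminar,\/} Lecture Notes in Mathematics 1346 (pp. 527 -- 543). Berlin: Springer.)

\medskip\noindent
Moss\'e, M., Ibeling, D. \& Icard, T. (2021). Is causal reasoning harder than probabilistic reasoning? arXiv:2111.13936.

\medskip\noindent
Reichenbach, H. (1956). {\em The Direction of Time.\/} (Berkeley and Los Angeles: University of California Press.)

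\medskip\noindent
Schaefer, M. \& \v{S}tefankovi\v{c}, D. (2017). Fixed points, Nash equilibria, and the existential theory of the reals. {\em Theory of Computing Systems, 60,\/} 172 -- 193.

\end{document}
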